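# Kirchhoff's laws, marginal stability, and diverging avalanches in threshold memristive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that avalanches in low dimensional memristive networks are boundary phenomena, caused by rapid switching between the limiting resistances. We study this regime for two-state devices that switch on irreversibly under a slow voltage ramp. Their thresholds are independent, with a common density bounded above and below on an interval. The circuit is a lattice-like network, periodic or not, of linear size $N$ in dimension $d\ge2$. We prove that, for every fixed ratio $r=R_{off}/R_{on}>1$ and every compact window of positive fields, the expected fraction of devices that switch in avalanches of bounded size tends to zero as $N\to\infty$. The same holds for avalanches of diameter below a fixed power of $N$. No tuning of the disorder, the ratio or the cycle density is needed. The bounds depend on $\chi\log N$, where $\chi=1-1/r$, and on hypercubic lattices this parameter separates isolated switching from collective switching. When $\chi\to0$ and $\chi\log N\to\infty$, the avalanches diverge while the largest remains subextensive in mean. The proof rests on a lower bound for the interaction induced by Kirchhoff's laws, valid in every state of the circuit.

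## I. Introduction

Disordered assemblies of memristive junctions, such as nanowire meshes and nanoparticle films, are studied as hardware for neuromorphic computing. Part of their appeal is that they respond to a voltage in bursts of switching events, which resemble neuronal avalanches [1,2]. In many theories large avalanches require a critical point, and one must then explain what brings the sample there.

Caravelli [3] distinguished *bulk* phenomena, due to memory inside the resistance range, from *boundary* phenomena, due to rapid switching between its ends. By averaging the cycle projector over the orthogonal group, he arrived at a mean field theory in which the devices decouple and the topology enters only through the cycle density. He argued from it that quasi-planar circuits have only a crossover in the bulk, and that their avalanches are boundary phenomena. Decoupled equations cannot test the second proposal, because an avalanche consists of devices switching one another. The question remains whether boundary switching alone produces large avalanches in a low dimensional circuit, and for which parameters.

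We answer it for the two-state adiabatic model used by Sheldon and Di Ventra [4], taken with a symmetric threshold. Consider $E$ devices on a lattice-like network of side $N$ and dimension $d\ge2$. Let their thresholds be independent, with a density bounded above and below on $[\theta_-,\theta_+]$, where $\theta_->0$. In any compact window of positive fields, we show that

$$
\mathbb E\,\#\{\text{avalanches}\}\le \frac{CE}{\sqrt{\chi\log N}},\qquad
\mathbb E\,\#\{\text{devices in avalanches of diameter}\le N^{\eta}\}\le \frac{CE}{\chi\log N}.
$$

The exponent $\eta>0$ does not depend on the disorder or on the window. Both bounds hold with a smaller power of $\chi\log N$ when $\theta_-=0$. Thus the model has no phase in which a positive fraction of the devices switch through small or localized events.

The mechanism is marginal stability, an idea from the physics of glasses [5–7]. A non-summable interaction cannot coexist with many elements on the verge of switching, so avalanches are rare, and therefore large. Our contribution is a proof for a circuit whose interaction kernel and near-threshold devices are both created by its own history.

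Section II defines the model and reviews earlier work. Section III proves the deterministic lower bound on the interaction. Section IV derives the avalanche bounds and treats weak memory. The appendix supplies the facts on weak limits that we need.

## II. Memristive circuits and avalanches

### A. Networks, Kirchhoff's laws, and the response operator

**Definition 1 (Network).** Fix $d\ge2$ and $D\ge1$. A network of side $N\ge3$ is a simple graph whose nodes are partitioned into nonempty cells, indexed by $y\in\{1,\dots,N\}^d$, such that:

- each cell is connected and has at most $D$ nodes;
- edges only join cells at sup-distance at most one;
- any two cells sharing a face are joined by an edge.

For $d=2$ this includes the square, triangular and honeycomb lattices and their slabs of bounded thickness. The number of edges $E$ is of order $N^d$. We orient the edges and locate each at the cell of its tail. Distances are sup-distances between cells, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm of edge vectors.

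Each edge carries a device that is OFF ($x_e=0$) or ON ($x_e=1$), with conductance

$$g_e=(1-\chi x_e)^{-1}\in\{1,r\}.$$

We assume $1<r\le r_*$ for an arbitrary fixed $r_*$. Constants $c,C>0$ depend on $d,D,r_*$. In statements about the dynamics they may also depend on the threshold law and the window. They never depend on $N$, $r$ or the wiring.

The cells with $y^1=1$ and $y^1=N$ are electrodes, held at potential $sy^1$, where $s$ is the applied field. Kirchhoff's node law holds elsewhere. The voltage drops are $v=sj$, where $j$ depends only on the configuration $X=\mathrm{diag}(x_e)$. Dirichlet's principle gives

$$\|j\|^2\le rE\le CN^d. \tag{1}$$

Equivalently, the currents are $s(I-\chi\Omega X)^{-1}\Omega\nabla y^1$, where $\Omega$ is the cycle projector of the graph with its electrodes identified. This is the circuit equation of [3].

For an edge vector $b$, let $w$ be the potential vanishing on the electrodes for which $g\nabla w+b$ obeys the node law elsewhere. The *response operator* is defined by $Tb=\nabla w$, that is,

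$$T=-\nabla(\nabla^tg\nabla)^{-1}\nabla^t .$$

It is symmetric and $-I\le T\le0$, since $-g^{1/2}Tg^{1/2}$ is an orthogonal projector. For $X=0$ it equals $\Omega-I$.

**Proposition 1.** Switch on a set $A$ of OFF devices at fixed $s$. Let $v'$ be the new voltage and $\Delta P$ the change in the power $P=\langle gv,v\rangle$. With $b=(r-1)1_Av'$, and $T$ taken before the switch,

$$v'-v=Tb,\qquad \Delta P=\langle b,v\rangle,$$

$$\chi\|v_A\|^2\le\Delta P\le(r-1)\|v_A\|^2,\qquad \|b\|^2\le(r-1)\Delta P .$$

*Proof.* The new current is $g'v'=gv'+b$, which gives the first identity. Both currents are orthogonal to $v'-v$, so $\Delta P=\langle g'v',v\rangle-\langle gv,v'\rangle=\langle b,v\rangle$. On $A$ we have $v_A=\big((r-1)^{-1}I-T_{AA}\big)b$. The spectrum of this matrix lies in $[(r-1)^{-1},\chi^{-1}]$, which gives the inequalities. ∎

### B. Toy model of boundary switching

The thresholds $\theta_e$ are independent, with a common density $p$. We assume that $p$ vanishes outside $[\theta_-,\theta_+]$, where $0\le\theta_-<\theta_+<\infty$, and that $0<p_-\le p\le p_+$ on this interval.

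**Definition 2 (Avalanche).** All devices start OFF, and $s$ increases from zero. When an OFF device reaches $|v_e|=\theta_e$, the field is held fixed. All OFF devices with $|v_e|\ge\theta_e$ switch ON, the voltages are recomputed, and this step is repeated until no such device remains. The ramp then resumes, and ON devices stay ON. The set $A$ switched at one value of $s$ is an *avalanche*. Its first device is the *trigger*, and each step is a *generation*.

We only count avalanches in a fixed window $[s_0,s_1]\subset(0,\infty)$. Applying Proposition 1 to each generation gives

$$\Delta P\ge\chi\, m(A),\qquad m(A):=\sum_{e\in A}\theta_e^2. \tag{2}$$

Let $M_e$ be the largest value of $|v_e|$ so far, including the values taken during avalanches. Only an OFF device *at its record*, meaning $|v_e|=M_e$, can be a trigger. Put $\lambda(\theta)=p(\theta)/\int_\theta^\infty p$. Set $\mu_e=|v_e|\lambda(|v_e|)$ for OFF devices at their record, and $\mu_e=0$ otherwise.

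**Proposition 2.** Given the history, the thresholds of the OFF devices are independent, each conditioned on $\theta_e>M_e$. Let $\mathbb E_e$ denote the conditional expectation when $e$ is the trigger at field $s$. For any nonnegative function $\Phi$ of an avalanche, its trigger and its thresholds,

$$\mathbb E\sum_A\Phi=\mathbb E\int_{s_0}^{s_1}\sum_e\mu_e\,\mathbb E_e\Phi\ \frac{ds}{s}. \tag{3}$$

If $\mu_f>0$, then for any given $w_f$ the conditional probability that $\theta_f\le|v_f+w_f|$ is at least

$$\min\{1,\ \kappa\mu_f(w_f/v_f)_+\},\qquad\kappa=p_-/p_+. \tag{4}$$

*Proof.* The history depends on the thresholds of the OFF devices only through the inequalities $\theta_e>M_e$. This proves the first claim, and shows that triggers are almost surely unique.

Fix $e$ and all the other thresholds, and run the dynamics with $\theta_e=\infty$. The true dynamics agrees with this one until $M_e$ reaches $\theta_e$. The device is a trigger exactly when this happens during a ramp. There $dM_e=|v_e|\,ds/s$ at a record, and $dM_e=0$ otherwise. Integrating over $\theta_e$, with $p(M_e)=\lambda(M_e)\mathbb P(\theta_e>M_e)$, gives (3).

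Finally, $|v_f+w_f|\ge M_f+x$ with $x=|v_f|(w_f/v_f)_+$, whenever $x>0$. The conditional probability of $\theta_f\le M_f+x$ is at least $\min\{1,\kappa\lambda(M_f)x\}$, which is (4). ∎

### C. Existing results and their limitations

Models of this kind go back to studies of electrical breakdown [8,9]. Sheldon and Di Ventra [4] found numerically a smooth conductance at small $r$ and a jump at large $r$, and described both by a mean field equation. In the related mean field theory of fiber bundles, large bursts occur only near the instability [10]. Scale-free avalanches have been seen in simulations of resistor networks with repeated damage [11].

The closest arguments are those of Lin et al. [6] and Müller and Wyart [7]. They deduce from stability that long-range interactions deplete the near-threshold sites, and from this depletion that the mean avalanche size diverges. These are scaling arguments, with a fixed kernel and without control of its correlations with the near-threshold sites. Dipolar decay, as the inverse $d$th power of the distance, is their borderline case.

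Here $T$ changes at each generation, and both $X$ and $\mu$ are correlated with it. We therefore need a bound valid in every configuration. Upper bounds on the entrywise absolute value of such operators are known as localization of electrical flows [12]. We need a lower bound on the positive part, restricted to a possibly sparse set of devices.

## III. Kirchhoff's laws across scales

This section is deterministic, and its constants are uniform in the configuration.

### A. Harmonic fields and the strength of a source

Let $Q$ be a cube of $|Q|$ cells. Write $2Q$ and $3Q$ for its concentric dilates, and call $Q$ *interior* if $3Q\subset\{2,\dots,N-1\}^d$. An edge lies in $3Q$ when both its ends do. For a cube $V$, let $\mathcal H(V)$ be the space of gradients, on the edges in $V$, of potentials obeying the node law outside the outermost layer of cells of $V$.

For $h\in\mathcal H(3Q)$ and an edge vector $a$ supported in $3Q$, define

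$$\|h\|_Q^2=\frac1{|Q|}\sum_{e\subset3Q}h_e^2,\qquad |a|_Q=\sup\{\langle a,h\rangle:\ h\in\mathcal H(3Q),\ \|h\|_Q\le1\}.$$

The seminorm $|a|_Q$ measures the strength of the source $a$ seen from outside $3Q$. If $Q$ is interior, then $j$ restricts to an element of $\mathcal H(3Q)$, so

$$|\langle a,j\rangle|\le|a|_Q\|j\|_Q,\qquad |a|_Q\le|Q|^{1/2}\|a\|. \tag{5}$$

Let $K\ge100d$ be even, and suppose that $Q$ is divided into $K^d$ equal cubes $B$, its *children*. Then $3B\subset2Q$. The next estimate uses a familiar argument on spaces of harmonic functions [13,14].

**Proposition 3.** For interior $Q$, the space $\mathcal H(3Q)$ has a $\|\cdot\|_Q$-orthonormal basis $h_1,h_2,\dots$ such that

$$K^{-d}\sum_B\|h_\alpha\|_B^2\le C\alpha^{-2},$$

with $C$ independent of $K$.

*Proof.* Let $\ell$ be the side of $Q$. Choose nested cubes $3Q=V_0\supset\dots\supset V_d=2Q$, with gaps of at least $c\ell$. Cut $V_i$ into $q^d$ boxes with sides at most $C\ell/q$.

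Requiring a potential $z$ to have the same mean $z_0$ on all the boxes imposes fewer than $q^d$ linear conditions on $\nabla z\in\mathcal H(V_i)$. Under these conditions, the Caccioppoli and Poincaré inequalities give

$$\sum_{V_{i+1}}(\nabla z)^2\le\frac C{\ell^2}\sum_{V_i}(z-z_0)^2\le\frac C{q^2}\sum_{V_i}(\nabla z)^2 .$$

The first follows by testing the node law against $z-z_0$ times a squared cutoff. The second follows from Definition 1 by comparison with $\mathbb Z^d$.

Since $\dim\mathcal H(V_i)\le C\ell^d$, the $\alpha$th singular value of the restriction $\mathcal H(V_i)\to\mathcal H(V_{i+1})$ is at most $C\alpha^{-1/d}$ for every $\alpha$. For the product of the $d$ restrictions it is at most $C/\alpha$. Take the right singular vectors of this product, and note that each edge lies in at most $3^d$ of the cubes $3B$. ∎

### B. A positive interaction at one scale

The following proposition says that a dense family of sources cannot interact only negatively, provided that the sources remain visible at the larger scale.

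**Proposition 4.** For every $\gamma>0$ there is an even $K\ge100d$ with the following property. Let $Q$ be an interior cube, and let $\mathcal B$ contain at least half of its $K^d$ children. For each $B\in\mathcal B$, let $a_B,b_B$ be supported in $3B$, with

$$|a_B|_Q\ge\gamma|a_B|_B>0,\qquad|b_B|_Q\ge\gamma|b_B|_B>0 .$$

Then there are $B,B'\in\mathcal B$ with $3B\cap3B'=\emptyset$ and

$$\langle a_B,Tb_{B'}\rangle\ge\frac{|a_B|_B\,|b_{B'}|_{B'}}{K|Q|}. \tag{6}$$

*Proof.* Suppose there is a counterexample for every even $K\ge100d$. Normalize $|a_B|_B=|b_B|_B=1$, and let $K\to\infty$.

*Step 1: two fields detect many of the sources.* We have $\sum_\alpha\langle a_B,h_\alpha\rangle^2\ge\gamma^2$ and $|\langle a_B,h_\alpha\rangle|\le\|h_\alpha\|_B$, and likewise for $b_B$. By Proposition 3 there is $\alpha_0$, independent of $K$, such that $\sum_{\alpha>\alpha_0}\|h_\alpha\|_B^2\le\gamma^2/2$ for at least three quarters of the children.

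For each such child in $\mathcal B$, each of the two sources has pairing at least $\gamma'=\gamma/\sqrt{2\alpha_0}$ with one of $\pm h_1,\dots,\pm h_{\alpha_0}$. We can therefore shrink $\mathcal B$, keeping at least $K^d/(16\alpha_0^2)$ children, so that two unit fields $h,h'\in\mathcal H(3Q)$ satisfy

$$\langle a_B,h\rangle\ge\gamma',\qquad\langle b_B,h'\rangle\ge\gamma'\qquad(B\in\mathcal B). \tag{7}$$

Replace $a_B$ and $b_B$ by their Euclidean projections onto $\mathcal H(3B)$. This preserves (7). It also preserves $\langle a_B,Tb_{B'}\rangle$ when $3B\cap3B'=\emptyset$, because $Tb_{B'}$ restricts to an element of $\mathcal H(3B)$ and $T$ is symmetric. Now $\|a_B\|^2=\|b_B\|^2=1/|B|$. Set

$$a=|B|\sum_{B\in\mathcal B}a_B,\qquad b=|B|\sum_{B\in\mathcal B}b_B .$$

*Step 2: effective sources.* Rescale $Q$ to the unit cube, and let $U$ be the interior of the rescaled $2Q$. We use the notation and Proposition 8 of the appendix, passing to subsequences as needed.

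The limits of $a^2$ and $b^2$ are functions bounded by $C$. Hence, if $gF^2\to\zeta_2\in L^1$ and $aF\to\zeta$, the Cauchy–Schwarz inequality shows that $\zeta$ is a function, with

$$\zeta^2\le C\zeta_2\quad\text{a.e.} \tag{8}$$

The same holds for $b$. In particular, there are bounded vector fields $\bar a,\bar b$ such that

$$a\nabla u^\xi\to\bar a\cdot\xi,\qquad b\nabla u^\xi\to\bar b\cdot\xi .$$

Suppose that $z\to\bar z$ and that $g\nabla z$ obeys the node law in an open set $O\subset U$. We claim that

$$a\nabla z\to\bar a\cdot\nabla\bar z\quad\text{in }O, \tag{9}$$

and likewise for $b$. Let $\zeta$ be a limit of $a\nabla z$, and let $\bar J$ be the flux of $g\nabla z$. Apply (8) and Proposition 8 to $F=\nabla(z-u^\xi)$. For almost every point of $O$ and all rational $\xi$,

$$(\zeta-\bar a\cdot\xi)^2\le C(\bar J-\bar g\xi)\cdot(\nabla\bar z-\xi).$$

Letting $\xi$ tend to the value of $\nabla\bar z$ at that point proves (9).

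Let $\varrho$ be a weak limit of the indicator of $\bigcup_{B\in\mathcal B}B$. Its integral is positive. By (7), the limits of $ah$ and $bh'$ are at least $\gamma'\varrho$. By (9), both $\bar a$ and $\bar b$ are nonzero almost everywhere on $\{\varrho>0\}$.

*Step 3: the limiting response.* Take $0\le\psi\in C_c^\infty(U)$ and let $\nabla w=T(\psi b)$. After subtracting constants, $w\to\bar w$ with $\|\nabla\bar w\|_{L^2(U)}\le C\|\psi\|_{L^2}$.

The current $g\nabla w+\psi b$ obeys the node law. Multiply it by $\nabla u^\xi$, and apply Proposition 8(i) both to this current and to $g\nabla u^\xi$. This identifies its flux as $\bar g\nabla\bar w+\psi\bar b$, so

$$\operatorname{div}(\bar g\nabla\bar w+\psi\bar b)=0\quad\text{in }U. \tag{10}$$

Let $0\le\phi\in C_c^\infty(U)$ have support disjoint from that of $\psi$, and let $y_B$ be the center of $B$. Uniform continuity and $\|T\|\le1$ give

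$$[\phi\,a\nabla w]=\frac{|B|^2}{|Q|}\sum_{B,B'\in\mathcal B}\phi(y_B)\psi(y_{B'})\langle a_B,Tb_{B'}\rangle+o(1).$$

For large $K$, only pairs with $3B\cap3B'=\emptyset$ contribute. Since (6) fails for all of them, the right side is at most $\|\phi\|_\infty\|\psi\|_\infty/K+o(1)$. By (9),

$$\bar a\cdot\nabla\bar w\le0\quad\text{a.e. in }U\setminus\operatorname{supp}\psi. \tag{11}$$

*Step 4: a dipole field takes both signs.* Choose a common Lebesgue point $y_0$ of $\bar g,\bar a,\bar b$, with values $g_0,a_0,b_0$ and $a_0,b_0\ne0$. Fix a nonzero $0\le\psi_0\in C_c^\infty(\mathbb R^d)$, and apply Step 3 to $\psi=\psi_0((\cdot-y_0)/\delta)$.

The fields $\nabla\bar w(y_0+\delta\,\cdot)$ are bounded in $L^2$ on domains that exhaust $\mathbb R^d$ as $\delta\to0$. By (10) and (11), a weak limit $\nabla w_0\in L^2(\mathbb R^d)$ satisfies

$$\operatorname{div}(g_0\nabla w_0+\psi_0b_0)=0,\qquad f:=a_0\cdot\nabla w_0\le0\ \text{ outside }\operatorname{supp}\psi_0 .$$

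Therefore

$$\hat f(\xi)=-\hat\psi_0(\xi)\,\frac{(a_0\cdot\xi)(b_0\cdot\xi)}{\xi\cdot g_0\xi}.$$

Since $\hat f$ is bounded, so are the integrals $\int f(y)e^{-|y|^2/R^2}dy$ as $R\to\infty$. As $f$ has one sign outside a compact set, monotone convergence gives $f\in L^1$. Then $\hat f$ is continuous at zero, and the fraction, being homogeneous of degree zero, is constant. But it is not identically zero, and since $d\ge2$ it vanishes at some nonzero $\xi\perp a_0$. This is a contradiction. ∎

### C. Summing over scales

We now show that Proposition 4 applies at a positive fraction of the scales, even for a polynomially sparse set of sources. Averaging entropy over scales is a standard device in fractal geometry [15]. Let $W_e$ be the set of edges within distance $N^\varepsilon$ of $e$.

**Proposition 5.** There are $\varepsilon\in(0,\frac1{10}]$ and $c>0$, depending only on $d,D,r_*$, such that the following holds for all large $N$ and every configuration. Let $0\le\nu_e\le N^\varepsilon$ have total $|\nu|\ge N^{d-\varepsilon}$. To each $e$ with $\nu_e>0$ attach an integer label $k_e$, using at most $N^\varepsilon$ values in all. Attach also vectors $a_e,b_e$ supported in $W_e$, with

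$$\|a_e\|,\|b_e\|\le N^\varepsilon,\qquad\langle a_e,j\rangle=\langle b_e,j\rangle=1 .$$

Then

$$\sum_e\ \sum_{f\notin W_e,\ k_f\le k_e}\nu_e\nu_f\min\{\langle a_f,Tb_e\rangle_+,N^{-\varepsilon}\}\ \ge\ c\,\frac{|\nu|^2}{N^d}\log N. \tag{12}$$

*Proof.* We will choose $\gamma$ first, then $K$ from Proposition 4, and finally $\varepsilon$.

Put $\ell_0=\lceil N^\varepsilon\rceil+1$. Tile $\mathbb Z^d$ by nested cubes of sides $K^i\ell_0$, $0\le i\le n$, where $n$ is maximal with $K^n\ell_0\le N^{1-3\varepsilon}$. For large $N$,

$$\tfrac12\log N\le n\log K\le\log N .$$

Discard the weight in the top cubes that are not interior. The loss is at most $CN^{d-2\varepsilon}\le|\nu|/2$.

Draw $e$ with probability proportional to the remaining weight. Let $k$ be its label and $Q_0\subset\dots\subset Q_n$ the cubes containing its location. Both sources of $e$ are supported in $3Q_0$. Below, $C_d$ denotes constants depending only on $d$.

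*Step 1: the weight is spread out at most scales.* The entropy of $e$ is at least $\log(N^{d-2\varepsilon}/2)$. The number of edges located in $Q_0$, the number of top cubes and the number of labels are each at most $N^{C_d\varepsilon}$. Hence

$$H(Q_0\mid Q_n,k)\ge(d-C_d\varepsilon)\log N .$$

Let $\Delta_i=d\log K-H(Q_{i-1}\mid Q_i,k)$. This is the mean relative entropy of the conditional law of the child with respect to the uniform law. The chain rule gives

$$\sum_{i=1}^n\Delta_i\le\tau n,\qquad\tau=C_d\,\varepsilon\log K. \tag{13}$$

Once $K$ is fixed, we choose $\varepsilon$ so that $\tau\le1/512$.

*Step 2: the sources stay visible at most scales.* Let $\rho_i=|a_e|_{Q_i}/|a_e|_{Q_{i-1}}$. By (1) and (5), $|a_e|_{Q_0}\le N^{C_d\varepsilon}$ and $|a_e|_{Q_n}\ge N^{-C_d\varepsilon}$. Taking the constant in $\tau$ large enough, we obtain $\sum_i\log\rho_i\ge-\tau n$.

For a child $B$, put $\omega_B^2=\sum_\alpha\|h_\alpha\|_B^2$, using the basis of its parent. Then $\rho_i\le\omega_{Q_{i-1}}$. By Proposition 3, the uniform average of $\omega_B^2$ is bounded independently of $K$. The variational inequality for relative entropy gives

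$$\mathbb E(\log\rho_i)_+\le\mathbb E\log(1+\omega_{Q_{i-1}}^2)\le\Delta_i+C_1,$$

with $C_1$ independent of $K$ and $\varepsilon$. Consequently,

$$\sum_i\mathbb E(\log\rho_i)_-\le(C_1+1)n .$$

The same argument applies to $b_e$. Choose $\gamma=\exp(-64(C_1+1))$, and call $e$ *visible at level $i$* if both its ratios are at least $\gamma$. By Markov's inequality, the probability of not being visible, averaged over $i$, is at most $1/32$.

*Step 3: good cubes.* Call a pair $(Q,k)$ at level $i$ *good* if, for at least three quarters of the children $B$,

$$\mathbb P(Q_{i-1}=B,\ e\text{ visible}\mid Q_i=Q,\ k)\ge\tfrac12K^{-d}. \tag{14}$$

If the pair is not good, two conditional quantities add up to at least $1/8$: the probability of not being visible, and the total variation distance of the child from the uniform law. By (13) and Pinsker's inequality, the second also has average at most $1/32$. Thus $(Q_i,k)$ is good with probability at least $1/2$, on average over $i$.

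*Step 4: counting interacting pairs.* Write $\nu(Q,k)$ for the weight in $Q$ with label $k$, and $\nu^*(Q)$ for its sum over good labels. Let $(Q,k)$ and $(Q,k')$ be good. At least half of the children satisfy (14) for both labels. In each of these children draw independently, in proportion to $\nu$, a visible edge $e_B$ with label $k$ and a visible edge $f_B$ with label $k'$.

Apply Proposition 4 to the sources $a_{f_B}$ and $b_{e_B}$. By (5), their strengths at the scale of the child are at least $K^{-d/2}/\|j\|_Q$. Hence every draw contains a pair $(e,f)=(e_{B'},f_B)$ with $3B\cap3B'=\emptyset$ and

$$\min\{\langle a_f,Tb_e\rangle_+,N^{-\varepsilon}\}\ge\frac{K^{-d-1}}{Z_Q},\qquad Z_Q=|Q|\,(1+\|j\|_Q^2).$$

Such a pair has $f\notin W_e$. By (14), the total weight $\sum\nu_e\nu_f$ of such pairs is at least $\frac14K^{-2d}\nu(Q,k)\nu(Q,k')$. Summing over good labels with $k'\le k$, the cube $Q$ contributes at least $c\,\nu^*(Q)^2/Z_Q$ to (12).

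At each level $\sum_QZ_Q\le CN^d$, by (1). By Cauchy–Schwarz, the level contributes at least $cN^{-d}\big(\sum_Q\nu^*(Q)\big)^2$. No pair is counted at two levels, because its members lie in different children of the same cube. Step 3 and Jensen's inequality bound the sum over levels from below by $cn|\nu|^2N^{-d}$. ∎

## IV. Avalanches in the asymptotic regime

### A. Size and diameter

**Theorem.** Consider the networks of Definition 1, with $d\ge2$ and $1<r\le r_*$, and the thresholds and dynamics of Section II B. There is $\eta>0$, depending only on $d,D,r_*$, with the following property. If $\theta_->0$, the avalanches in any fixed window $[s_0,s_1]\subset(0,\infty)$ satisfy

$$\mathbb E\,\#\{A\}\le\frac{CE}{\sqrt{\chi\log N}},\qquad\mathbb E\sum_{A:\ \operatorname{diam}A\le N^\eta}|A|\le\frac{CE}{\chi\log N}. \tag{15}$$

If $\theta_-=0$, both left sides are at most $CE(\chi\log N)^{-1/4}$.

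*Proof.* We may assume that $N$ is large and $\chi\log N\ge1$, since otherwise the bounds are trivial. Take $\varepsilon$ from Proposition 5, and set $\eta=\varepsilon/(4d)$.

Call a trigger *exceptional* if its threshold lies outside $[N^{-\varepsilon/2},\theta_+-N^{-\varepsilon/2}]$. The expected number of exceptional triggers is at most $CN^{d-\varepsilon/2}$. We remove them from (3) by setting $\mu_e=0$ when $|v_e|$ is outside this interval. Then $\mu_e\le CN^{\varepsilon/2}$. For $\mu_f>0$, put $a_f=1_{\{f\}}/j_f$. This vector satisfies the hypotheses of Proposition 5.

Let a set $A$ be switched by successive generations from a nonexceptional trigger, and normalize its source to $b^\circ=b/\langle b,j\rangle$. Proposition 1 and (2) give

$$\|b^\circ\|\le s\sqrt{r/m(A)}\le N^\varepsilon,$$

$$\Big(\frac{v_f'-v_f}{v_f}\Big)_+=\frac{\Delta P}{s^2}\langle a_f,Tb^\circ\rangle_+\ge c\chi\,m(A)\,\langle a_f,Tb^\circ\rangle_+ . \tag{16}$$

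Here $T$, $j$ and $\mu$ refer to the state just before the avalanche.

*The number of avalanches.* Fix $0<\vartheta\le\theta_+$, and let $\nu_e=\mu_e1_{\{|v_e|\ge\vartheta\}}$. When the trigger $e$ alone has switched, $b^\circ=a_e$. Count only the next generation. For $\nu_e>0$, equations (4) and (16) give

$$\mathbb E_e|A|\ge c\chi\vartheta^2\sum_{f\ne e}\nu_f\min\{\langle a_f,Ta_e\rangle_+,N^{-\varepsilon}\}.$$

Apply Proposition 5 with $b_e=a_e$ and a single label. Whenever $|\nu|\ge N^{d-\varepsilon}$,

$$\sum_e\nu_e\,\mathbb E_e|A|\ge c\chi\vartheta^2|\nu|^2N^{-d}\log N .$$

Each device switches at most once, so $\sum_A|A|\le E$. By (3),

$$\mathbb E\int_{s_0}^{s_1}|\nu|^2\,\frac{ds}s\le\frac{CN^{2d}}{\vartheta^2\chi\log N}+CN^{2d-2\varepsilon}.$$

Use Cauchy–Schwarz and (3) again, and restore the omitted triggers. We obtain

$$\mathbb E\,\#\{A\}\le E\,\mathbb P(\theta_e<\vartheta)+\frac{CE}{\vartheta\sqrt{\chi\log N}}. \tag{17}$$

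*The diameter.* For $\mu_e>0$, define

$$\sigma_e=\mathbb E_e\big[m(A)\,1_{\{\operatorname{diam}A\le N^\eta\}}\big],\qquad \Lambda_e=\min_b\sum_{f\notin W_e}\mu_f\langle a_f,Tb\rangle_+ .$$

The minimum is over $b$ supported in $W_e$ with $\langle b,j\rangle=1$ and $\|b\|\le N^\varepsilon$. Let $b_e$ attain it. Note that $\sigma_e\le CN^{\varepsilon/4}$.

Run the avalanche from $e$ while allowing only the devices in $W_e$ to switch. The result $A'$ depends only on the thresholds in $W_e$. If the true avalanche has diameter at most $N^\eta$, it equals $A'$, and no outside device reaches its threshold in the final state.

Condition on the thresholds in $W_e$. By independence, (4) and (16), this last event has probability at most $\exp(-c\chi\,m(A')\Lambda_e)$. Since $x e^{-x}\le1$, it follows that

$$\sigma_e\Lambda_e\le C/\chi. \tag{18}$$

Now take $\nu_e=\mu_e\sigma_e1_{\{\sigma_e\ge1/N\}}$ and $k_e=\lfloor\log_2\sigma_e\rfloor$. Then $\nu_e\le N^\varepsilon$, and there are $O(\log N)$ labels. Moreover, $k_f\le k_e$ implies $\nu_f\le2\sigma_e\mu_f$. If $|\nu|\ge N^{d-\varepsilon}$, Proposition 5 and (18) give

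$$c\,\frac{|\nu|^2}{N^d}\log N\le2\sum_e\nu_e\sigma_e\Lambda_e\le\frac{C|\nu|}\chi .$$

In either case, therefore, $|\nu|\le CN^d/(\chi\log N)$.

The edges with $\sigma_e<1/N$ add at most $CN^{d-1+\varepsilon/2}$ to $\sum_e\mu_e\sigma_e$. Avalanches of diameter at most $N^\eta$ with exceptional triggers have expected total weight at most $CN^{d-\varepsilon/4}$. Hence (3) bounds the expected sum of $m(A)$ over all avalanches of diameter at most $N^\eta$ by $CE/(\chi\log N)$. Separating the devices with $\theta_e<\vartheta$,

$$\mathbb E\sum_{\operatorname{diam}A\le N^\eta}|A|\le E\,\mathbb P(\theta_e<\vartheta)+\frac{CE}{\vartheta^2\chi\log N}. \tag{19}$$

In (17) and (19), take $\vartheta=\theta_-$ if $\theta_->0$, and $\vartheta=\theta_+(\chi\log N)^{-1/4}$ otherwise. ∎

### B. Weak memory

We next check that a positive fraction of the devices do switch, and that the theorem does not merely reflect one large jump. We keep its hypotheses, and write $j^0$ for $j$ at $X=0$.

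**Proposition 6.** (i) If $s_1\ge4D\theta_+$ and $s_0$ is sufficiently small, the expected number of devices that switch in the window is at least $cE$.

(ii) In any fixed window, $\mathbb E\max_A|A|\le C(\sqrt\chi+N^{-1/2})E$.

*Proof.* (i) The rows of cells contain $N^{d-1}$ disjoint paths between the electrodes, each with at most $DN$ edges. At field $s_1$, the drop along a path is at least $s_1N/2$, and its OFF devices account for at most $s_1N/4$. Thus $\sum_{\rm ON}|j_e|\ge N^d/4$. By (1) and Cauchy–Schwarz, at least $cE$ devices are ON.

By Proposition 1, the total increase of $P/s^2$ is at most $(r-1)\|j^0\|^2$. By (2), the devices switched before $s_0$ therefore satisfy $\sum\theta_e^2\le rs_0^2\|j^0\|^2$. Splitting them at $\theta_e=s_0^{2/3}$ bounds their expected number by $Cs_0^{2/3}E$. Neither constant depends on the window, so (i) follows.

(ii) Let $v$ be the voltage just before an avalanche $A$. On $A$ we have $|v_e|\le\theta_e$, while (2) and Proposition 1 give $m(A)\le r\|v_A\|^2$. Hence

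$$\sum_A(\theta_e-|v_e|)^2\le m(A)-\|v_A\|^2\le C\chi|A| .$$

Proposition 1 applied at $X=0$ gives $\|v-sj^0\|^2\le C\chi^2E$. Together,

$$\sum_A(\theta_e-s|j_e^0|)^2\le C_0(\chi|A|+\chi^2E).$$

Put $\delta=\sqrt{2C_0\chi}+N^{-1/2}$, which we may assume is at most one. Markov's inequality gives

$$|A|\le\chi E+2\,\#\{e:\ |\theta_e-s|j^0_e||\le\delta\}.$$

The edges counted here have $|j_e^0|\le C$. We may thus move $s$ to a grid of mesh $\delta$, at the cost of replacing $\delta$ by $C\delta$. At each of the $O(\sqrt N)$ grid points, the count is a sum of independent indicators with mean at most $C\delta E$. By Hoeffding's inequality, it exceeds its mean by $\delta E$ with probability at most $e^{-cN}$. ∎

**Corollary.** Suppose that $\chi\log N\to\infty$, as happens for every fixed $r>1$. In any fixed window, the expected number of devices that switch in an avalanche of size at most $(\chi\log N)^{1/5}$, or of diameter at most $N^\eta$, is $o(E)$. If also $\chi\to0$, the largest avalanche has expected size $o(E)$.

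*Proof.* Avalanches of size at most $S$ contain at most $S\,\#\{A\}$ devices. Apply the theorem and Proposition 6(ii). ∎

The parameter $\chi\log N$ also governs the opposite regime.

**Proposition 7.** On the hypercubic lattice $\{1,\dots,N\}^d$, in any fixed window,

$$\mathbb E\sum_{A:\ |A|\ge2}|A|\le CE\sqrt{\chi\log N}.$$

*Proof.* We may assume that $\chi\log N$ is small. Let $T_0$ be the response at $X=0$. By reflection, its entries are sums of $2^d$ second differences of the Green function of a discrete torus with sides $2N-2,2N,\dots,2N$. The standard bound $C(1+|y|)^{-d}$ on these differences gives $\|T_0\|_{1\to1}=\|T_0\|_{\infty\to\infty}\le C\log N$.

In any configuration,

$$T=(I-(r-1)T_0X)^{-1}T_0,\qquad j=(I-(r-1)T_0X)^{-1}j^0 .$$

Since $\|j^0\|_\infty=1$, the Neumann series gives $\|T\|_{1\to1}\le C\log N$ and $\|j\|_\infty\le2$. By Proposition 1, the voltage changes $w$ caused by all the generations in the window satisfy $\sum\|w\|_1\le CE\chi\log N$.

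Given the history, a change $w_f$ switches a device $f$ with $\theta_f\le\theta_+-\delta$ with probability at most $p_+|w_f|/(p_-\delta)$, for small $\delta$. The expected number of switched devices other than triggers is therefore at most $CE(\delta+\delta^{-1}\chi\log N)$. Choose $\delta=\sqrt{\chi\log N}$, and use $|A|\le2(|A|-1)$ for $|A|\ge2$. ∎

## V. Conclusions

For irreversible two-state devices with the threshold laws considered here, boundary switching and Kirchhoff's laws suffice to produce diverging avalanches in every dimension $d\ge2$. In any window where a positive fraction of the devices switch, almost all of them do so in avalanches of diverging size and polynomial diameter. This supports the proposal of [3] on the origin of the avalanches. It also shows that a low cycle density does not suppress them, and neither does any fixed ratio $r>1$, however small. The effect comes from the positive off-diagonal part of the response, which a decoupled mean field theory discards.

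On hypercubic lattices, the change from isolated to collective switching takes place at $\log N$ of order $1/\chi$. A small sample with weak memory can therefore appear subcritical although a large one is not.

We have not proved a power law for the distribution of sizes, and at fixed $\chi$ we have not excluded macroscopic jumps of the size allowed by Proposition 6. Volatile devices with a continuous internal state also remain to be treated. Section III uses only the bounds $1\le g_e\le r_*$, so the deterministic part of the argument applies to them as well.

## Appendix: Weak limits of networks

We adapt the method of Murat and Tartar [16]; see [17] for difference operators.

Consider a sequence of interior cubes $Q$ of side $\ell\to\infty$, each in its own network and configuration. Divide lengths by $\ell$, so that $Q$, $2Q$ and $3Q$ become fixed cubes, and let $U$ be the interior of $2Q$. Now $\nabla$ denotes the difference along an edge multiplied by $\ell$. Products of edge vectors are taken edge by edge, and $[F]=|Q|^{-1}\sum_{e\subset3Q}F_e$. We use the following terms.

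- A sequence $F$ is *bounded* if $[F^2]$ is bounded. We write $F\to\zeta$ if $[\phi F]\to\int\phi\,\zeta$ for all continuous compactly supported $\phi$, where $\zeta$ may be a measure.
- The *flux* of a bounded $F$ is the $L^2$ vector field with components $\bar F_k=\lim F\nabla y^k$. It exists along a subsequence.
- For a potential $z$, let $\tilde z$ be the multilinear interpolant of its values at one marked node in each cell. We write $z\to\bar z$ if $\nabla z$ is bounded and $\tilde z$ converges weakly to $\bar z$ in $H^1_{loc}$.
- A bounded $F$ is *balanced* in an open set $O$ if there is a fixed $L^2$ vector field $G$ with $[F\nabla z]=\int G\cdot\nabla\tilde z$. This must hold for all $z$ supported in any given compact subset of $O$, once $\ell$ is large. The node law is the case $G=0$.

Definition 1 gives $\int|\nabla\tilde z|^2\le C[(\nabla z)^2]$, also locally. If $z\to\bar z$, Rellich's theorem shows that the values at all nodes converge to $\bar z$ in $L^2_{loc}$.

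**Proposition 8.** (i) If $F$ is balanced in $O$ with flux $\bar F$, then $\operatorname{div}\bar F=\operatorname{div}G$ in $O$. If also $z\to\bar z$, then $F\nabla z\to\bar F\cdot\nabla\bar z$ in $O$.

(ii) Along a subsequence, there are potentials $u^\xi$, linear in $\xi\in\mathbb R^d$, such that $u^\xi\to\xi\cdot y$ in $U$ and $g\nabla u^\xi$ is balanced in $U$ with flux $\bar g\xi$. The matrix field $\bar g$ is symmetric, with $cI\le\bar g\le CI$.

*Proof.* (i) Testing with $\phi\in C_c^\infty(O)$ gives $\int\bar F\cdot\nabla\phi=\int G\cdot\nabla\phi$. This extends to compactly supported $H^1$ functions. By the product rule, with $z$ evaluated at the head of the edge in the last term,

$$[\phi F\nabla z]=[F\nabla(\phi z)]-[zF\nabla\phi].$$

The right side tends to

$$\int G\cdot\nabla(\phi\bar z)-\int\bar z\,\bar F\cdot\nabla\phi=\int\phi\,\bar F\cdot\nabla\bar z .$$

Continuous $\phi$ follow by approximation, since $[|F\nabla z|]$ is bounded.

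(ii) For $f\in H_0^1(3Q)$, let $u$ vanish on the outer layer of $3Q$ and satisfy

$$[g\nabla u\nabla z]=\int\nabla f\cdot\nabla\tilde z$$

for every $z$ vanishing there. Then $[(\nabla u)^2]\le C\|\nabla f\|_2^2$. By a diagonal argument, along one subsequence $\tilde u$ converges weakly to $Sf$ for every $f$, where $S$ is a bounded linear operator on $H_0^1(3Q)$.

Testing with smooth functions gives $\liminf[g(\nabla u)^2]\ge c\|\nabla f\|_2^2$. Taking $z=u$ then gives $\int\nabla f\cdot\nabla Sf\ge c\|\nabla f\|_2^2$. By the Lax–Milgram theorem, $S$ is onto. Choose $f$ with $Sf=y^k$ on $U$ for each $k$, and take linear combinations. This defines $u^\xi$ and, along a further subsequence, $\bar g$.

By (i), $g\nabla u^\xi\nabla u^{\xi'}\to\xi'\cdot\bar g\xi$, so $\bar g$ is symmetric. Local weak lower semicontinuity, applied to the gradient and to the flux, gives $\xi\cdot\bar g\xi\ge c|\xi|^2$ and $\xi\cdot\bar g\xi\ge c|\bar g\xi|^2$ almost everywhere. These imply the two bounds. ∎

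## References

[1] J. B. Mallinson et al., *Avalanches and criticality in self-organized nanoscale networks*, Sci. Adv. **5**, eaaw8438 (2019).

[2] J. Hochstetter et al., *Avalanches and edge-of-chaos learning in neuromorphic nanowire networks*, Nat. Commun. **12**, 4008 (2021).

[3] F. Caravelli, *Cycle equivalence classes, orthogonal Weingarten calculus, and the mean field theory of memristive systems*, arXiv:2304.14890.

[4] F. C. Sheldon and M. Di Ventra, *Phase transitions and duality in adiabatic memristive networks*, arXiv:1601.05772.

[5] A. L. Efros and B. I. Shklovskii, J. Phys. C **8**, L49 (1975).

[6] J. Lin, A. Saade, E. Lerner, A. Rosso and M. Wyart, *On the density of shear transformation zones in amorphous solids*, arXiv:1307.1646.

[7] M. Müller and M. Wyart, *Marginal stability in structural, spin and electron glasses*, arXiv:1406.7669.

[8] H. Takayasu, Phys. Rev. Lett. **54**, 1099 (1985).

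[9] L. de Arcangelis, S. Redner and H. J. Herrmann, J. Physique Lett. **46**, L585 (1985).

[10] P. C. Hemmer and A. Hansen, J. Appl. Mech. **59**, 909 (1992).

[11] S. Zapperi, A. Vespignani and H. E. Stanley, Nature **388**, 658 (1997).

[12] A. Schild, S. Rao and N. Srivastava, *Localization of electrical flows*, arXiv:1708.01632. The optimal logarithmic bound is due to Gurel-Gurevich, Nachmias and Sachdeva (2026), as quoted in arXiv:2612.36280.

[13] T. H. Colding and W. P. Minicozzi II, *Harmonic functions on manifolds*, Ann. Math. **146**, 725 (1997).

[14] M. Bebendorf and W. Hackbusch, Numer. Math. **95**, 1 (2003).

[15] M. Hochman and P. Shmerkin, *Local entropy averages and projections of fractal measures*, Ann. Math. **175**, 1001 (2012).

[16] F. Murat and L. Tartar, *H-convergence*, in *Topics in the Mathematical Modelling of Composite Materials* (Birkhäuser, 1997).

[17] A. Piatnitski and E. Remy, *Homogenization of elliptic difference operators*, SIAM J. Math. Anal. **33**, 53 (2001).
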